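# Mean square stability of discounted stochastic MPC with packet losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize mean square stability of the output feedback model predictive control (MPC) law of Yan, Cannon and Goulart, which minimizes a discounted quadratic cost under one discounted expectation constraint while measurements are lost at random. The cost is assumed detectable and the disturbance covariance nonsingular. Stability is required for all feasible initial estimates and constraint thresholds. For every horizon $N$, the arrival probability and the discount factor $\beta$ decouple: the loop is stable if and only if both the observer and a deterministic map, which does not involve the channel, are stable. Given a stable observer, a single exponential transient bound holds for all long horizons if and only if the root locus of a family of discounted LQ problems stays in a compact subset of the open unit disc. If the locus leaves the closed disc then, outside two degenerate cases, suitable initial data produce excursions that are doubly exponential in $N$. For nondegenerate left invertible plants whose locus has at most one unstable pole at a time, we decide whether the state returns. The Lagrange multiplier drifts so as to reduce the spectral radius, and long horizons are stabilizing exactly when this drift has no rest point with spectral radius above one. For every $\beta<1$, the law can drive a stable plant to infinity even with the LQ-optimal terminal gain.

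## 1. Introduction

When disturbances are unbounded, a stochastic MPC problem with a fixed constraint threshold can become infeasible. Yan et al. (2018) avoid this by discounting the constraint and resetting its threshold to the value attained by the tail of the previous plan. Yan et al. (2020a) extend the idea to output feedback over a lossy channel and discount the cost as well. A bound on a discounted cost is compatible with exponential growth of the state. That paper therefore ends by asking how mean square stability depends jointly on the loss probability and the discount factor.

Each parameter is well understood on its own in unconstrained problems. Estimation requires the arrival probability to exceed a critical value (Sinopoli et al., 2004), and it separates from control (Schenato et al., 2007). Discounted optimal controllers are stabilizing for discount factors near one (Postoyan et al., 2017), and de Brusse et al. (2025) give necessary and sufficient conditions in the linear quadratic (LQ) case.

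Constrained controllers are nonlinear, and their stochastic stability is usually certified by sufficient drift conditions (Chatterjee and Lygeros, 2015; Mishra et al., 2020). The closest work is Yan et al. (2022), which gives two sufficient conditions for a finite long-run average cost under the law studied here. With an undiscounted cost, Yan et al. (2020b) design a gain selection rule that converges to the unconstrained gain. On the negative side, Trodden and Li (2026) show that under input losses a longer horizon can shrink certified regions of attraction. Löfberg (2026) shows that global stability of linear MPC with hard constraints is undecidable.

This paper gives necessary and sufficient conditions for the unmodified law of Yan et al. (2020a), under Assumption 1 below.

- **Every horizon (Theorem 7).** Stability for all feasible initial data splits into a condition on the arrival probability and a condition on the discount factor.
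- **All long horizons at once (Theorem 8).** A transient bound independent of $N$ exists exactly when a frequency domain test holds. When the test fails strictly and nondegenerately, the overshoot is at least doubly exponential in $N$.
- **Each long horizon (Theorem 9).** For nondegenerate left invertible plants with at most one unstable pole along the root locus, stability is decided by the critical values of the spectral radius, rather than by its maximum. In particular, finite horizon MPC can be stable when its infinite horizon limit is not.

Section 2 states the problem, and Section 3 reduces the closed loop to a perturbed deterministic map. Section 4 studies this map for long horizons. Section 5 contains the main results, Section 6 gives examples, and Section 7 concludes.

*Notation:* The Euclidean norm and the induced matrix norm are written $|\cdot|$, and $|x|_Q^2:=x^\top Qx$. For a sequence $c$, $|c|_\beta^2:=\sum_{i\ge0}\beta^i|c_i|^2$. The pseudoinverse of $T$ is $T^\dagger$. We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if also $b\lesssim a$. The symbol $o(1)$ refers to $N\to\infty$.

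## 2. Problem description

### 2.1 System model and estimator

The plant and the observer are

$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad y_k=Cx_k+v_k,\tag{1}$$

$$\hat x_{k+1}=A\hat x_k+Bu_k+AM\zeta_k,\qquad \zeta_k=\gamma_k(y_k-C\hat x_k).\tag{2}$$

The sequences $w,v,\gamma$ are i.i.d., mutually independent, and independent of the initial error. The noises have zero means and covariances $\Sigma_w$ and $\Sigma_v\succ0$. The indicator $\gamma_k\in\{0,1\}$ is observed and equals one with probability $\lambda\in(0,1]$.

Let $e_k=x_k-\hat x_k$, where $e_0$ has a fixed law with zero mean and covariance $\Sigma_0$. With $\Psi_k=A(I-\gamma_kMC)$,

$$\begin{aligned}e_{k+1}&=\Psi_ke_k-\gamma_kAMv_k+Dw_k,\\ \Sigma_{k+1}&=\Psi_k\Sigma_k\Psi_k^\top+\gamma_kAM\Sigma_vM^\top A^\top+D\Sigma_wD^\top,\end{aligned}\tag{3}$$

where $\Sigma_k$ is the covariance of $e_k$ given $\gamma_0,\dots,\gamma_{k-1}$. Let $r(\lambda)$ be the spectral radius of the operator $\mathcal L(X)=\mathbb E\{\Psi_0X\Psi_0^\top\}$. The observer is mean square stable if $r(\lambda)<1$.

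### 2.2 Control law

Fix a gain $K$ and set $\Phi=A+BK$. Predictions at time $k$ use a copy of (1)–(2) with fresh noises and losses. The copy starts from $\hat x_k$ and an error with zero mean and covariance $\Sigma_k$, and its input is

$$u_{i|k}=K\hat x_{i|k}+c_i+d_i,\qquad d_i=\sum_{j\le i}L_{i,j}\zeta_{j|k},$$

with $c_i=0$ and $L_{i,j}=0$ for $i\ge N$. For a deterministic *plan* $c$, define

$$J(x,c)=\sum_{i\ge0}\beta^i\big(|x_i|_Q^2+|u_i|_R^2\big),\qquad G(x,c)=\sum_{i\ge0}\beta^i|Hx_i|^2,$$

where $x_0=x$, $u_i=Kx_i+c_i$ and $x_{i+1}=Ax_i+Bu_i$.

The random parts of the predictions have zero mean. Hence the expected predicted cost and constraint exceed $J(\hat x_k,c)$ and $G(\hat x_k,c)$ by terms $\tilde J(\Sigma_k,L)$ and $\tilde G(\Sigma_k,L)$ that do not depend on $(\hat x_k,c)$. The controller finds the solution $(c^*,L^*)$ of

$$\min_{c,L}\ J(\hat x_k,c)+\tilde J(\Sigma_k,L)\quad\text{s.t.}\quad G(\hat x_k,c)+\tilde G(\Sigma_k,L)\le\mu_k\tag{4}$$

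and applies $u_k=K\hat x_k+c^*_0+L^*_{0,0}\zeta_k$. The threshold starts at $\mu_0=\epsilon$ and is updated by

$$\begin{gathered}\mu_{k+1}=G(\hat x_{k+1},c^\circ)+\tilde G(\Sigma_{k+1},L^\circ),\\ c^\circ_i=c^*_{i+1}+L^*_{i+1,0}\zeta_k,\qquad L^\circ_{i,j}=L^*_{i+1,j+1}.\end{gathered}\tag{5}$$

This is the law of Yan et al. (2020a). The prediction model serves only to define (4). We never identify its moments with conditional moments given the measurements.

**Assumption 1.** The matrix $\Phi$ is Schur, $\beta\in(0,1)$ and $\beta r(\lambda)<1$. Also $Q\succeq0$, $R\succ0$, $(A,Q)$ is detectable, $D\Sigma_wD^\top\succ0$, and $T(z):=H(zI-\Phi)^{-1}B$ is not identically zero.

Assumption 1 is in force throughout. We call the closed loop **mean square stable, with overshoot $\kappa$ and rate $\alpha\in(0,1)$**, if there is a $\delta$ such that

$$\max\big\{(\mathbb E|x_k|^2)^{1/2},(\mathbb E|\hat x_k|^2)^{1/2}\big\}\le\kappa\alpha^k|\hat x_0|+\delta\tag{6}$$

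for all $k$ and all $(\hat x_0,\epsilon)$ for which (4) is feasible at $k=0$. Let $\kappa_N$ be the infimum of such overshoots, with $\kappa_N=\infty$ if there are none.

### 2.3 The root locus

Let

$$S(z)=\begin{bmatrix}Q^{1/2}(zI-\Phi)^{-1}B\\R^{1/2}\big(I+K(zI-\Phi)^{-1}B\big)\end{bmatrix}.$$

By detectability, $S(z)$ has full column rank for $|z|\ge1$. Call a *weight* $t\in[0,1]$ *regular* if $(1-t)S^*S+tT^*T\succ0$ on the circle $|z|=\beta^{-1/2}$. Every $t<1$ is regular, and $t=1$ is regular exactly when $T$ has full column rank on that circle.

We use the following standard fact (Ionescu et al., 1999). For regular $t$, the discounted Riccati equation for $(1-t)J+tG$ has a unique solution $P_t$ such that $R_t:=(1-t)R+\beta B^\top P_tB\succ0$ and $\sqrt\beta\,\Phi_t$ is Schur. Here $\Phi_t=A+BK_t$ and $K_t$ is the associated gain. For every plan with $|c|_\beta<\infty$,

$$(1-t)J(x,c)+tG(x,c)=x^\top P_tx+\sum_{i\ge0}\beta^i|u_i-K_tx_i|^2_{R_t}.\tag{7}$$

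By the implicit function theorem these matrices are analytic in $t$. Define

$$\rho(t):=\text{spectral radius of }\Phi_t,\qquad\rho^*:=\sup_{0\le t<1}\rho(t).$$

Neither depends on $K$, $M$, $\lambda$ or $N$.

Let $q$ be the normal rank of $T$. A *zero* of $T$ is a point with $|z|\ge1$ at which its rank drops, that is, an invariant zero of $(A,B,H)$ in that region. Put $z^\sharp=1/(\beta z)$, $\mathcal A=\{z:1\le|z|\le1/\beta\}$ and

$$\Theta(z,t)=(1-t)^q\det\Big[S(z^\sharp)^\top S(z)+\tfrac t{1-t}T(z^\sharp)^\top T(z)\Big].$$

This is a polynomial in $t$, so it is also defined at $t=1$. The next result is a form of the classical symmetric root locus (Kwakernaak and Sivan, 1972).

**Proposition 1.** *We have $\rho^*<1$ if and only if $\Theta$ does not vanish on $\mathcal A\times[0,1]$. A zero $z_0\in\mathcal A$ of $T$ forces $\rho^*\ge\min\{|z_0|,|z_0^\sharp|\}$. Moreover, $\rho^*<1$ for all $\beta$ close enough to one if and only if $T$ has no zero on the unit circle.*

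*Proof:* Let $\chi$ and $\chi_t$ be the characteristic polynomials of $\Phi$ and $\Phi_t$. Parseval's identity applied to (7) at $x=0$ gives, for $t<1$,

$$\Theta(z,t)=k_t\,\frac{\chi_t(z)\chi_t(z^\sharp)}{\chi(z)\chi(z^\sharp)},\qquad k_t>0.$$

The roots of $\chi_t$ lie in $|z|\le\beta^{-1/2}$, so $\chi_t$ has limit points as $t\to1$. Also $\Theta(z,1)>0$ at the points of $|z|=\beta^{-1/2}$ where $T$ has rank $q$. Hence the identity holds at $t=1$ for each limit point, with a finite positive constant.

The zeros of $\Theta(\cdot,t)$ in $\mathcal A$ are therefore the roots of $\chi_t$ of modulus at least one, together with their images under $z\mapsto z^\sharp$. This proves the first claim. The second follows because $\Theta(z_0,1)=0$.

If $T$ has no zero on the unit circle, then at $\beta=1$ we have $\Theta>0$ on $\{|z|=1\}\times[0,1]$. Continuity in $\beta$ gives the "if" part of the last claim, and the second claim gives its converse. □

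## 3. Controller reduction

### 3.1 The nominal map

Let $\mathcal H_\infty$ be the space of plans with $|c|_\beta<\infty$. Give it the Hilbert norm $\|c\|:=J(0,c)^{1/2}$, which is equivalent to $|c|_\beta$. Let $\mathcal H_N$ be the subspace of plans vanishing for $i\ge N$.

Write $G(x,c)=|\mathcal Ox+Tc|_\beta^2$, where $T$ also denotes the convolution operator with transfer function $T(z)$. Let $T_N$ be its restriction to $\mathcal H_N$, and set

$$\sigma_N:=\min_{1\le n\le N}\|T_n^\dagger\|^{-1}>0.$$

Unless stated otherwise, implied constants depend on $N$ only through a lower bound on $\sigma_N$.

Let $a_Nx$ minimize $J(x,\cdot)$ on $\mathcal H_N$, and define

$$p_Nx=T_N^\dagger(\mathcal Ox+Ta_Nx),\qquad b_Nx=a_Nx-p_Nx.$$

Then $\|a_Nx\|+\|b_Nx\|\lesssim|x|$, and for $c\in\mathcal H_N$,

$$\begin{aligned}J(x,c)&=J(x,a_Nx)+\|c-a_Nx\|^2,\\G(x,c)&=G(x,b_Nx)+|T(c-b_Nx)|_\beta^2.\end{aligned}$$

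We call $|T(c-b_Nx)|_\beta$ the *slack* of $c$ at $x$. Let $c_N(x,s)$ minimize $J(x,\cdot)$ among plans in $\mathcal H_N$ with slack at most $s\ge0$.

Let $W$ be the restriction of $T_N^*T_N$ to $(\ker T_N)^\perp$, and put

$$c_N^tx=b_Nx+(1-t)\big[(1-t)I+tW\big]^{-1}p_Nx,\qquad t\in[0,1].$$

This plan minimizes $(1-t)J+tG$ on $\mathcal H_N$. Denote its slack by $s_N(x,t)$. We use $\tau:=(1-t)^2$ as a second coordinate for the weight.

**Lemma 2.** *On $[0,1]$ we have $\partial s_N^2/\partial\tau\asymp\|p_Nx\|^2$. Moreover $c_N(x,s)=c_N^tx$, where $t$ solves*

$$s_N(x,t)=\min\{s,s_N(x,0)\}.$$

*The map $c_N$ is positively homogeneous and globally Lipschitz, and $\|c_N(x,s)\|\lesssim|x|$.*

*Proof:* Let $m$ be the spectral measure of $W$ at $p_Nx$. It has mass $\|p_Nx\|^2$ and is supported in $[\sigma_N^2,\|T\|^2]$. With $f=1-t+t\nu$,

$$s_N^2=\tau\int\frac{\nu}{f^2}\,dm(\nu),\qquad\frac{\partial s_N^2}{\partial\tau}=\int\frac{\nu^2}{f^3}\,dm(\nu),\qquad\|\partial_tc_N^tx\|^2=\int\frac{\nu^2}{f^4}\,dm(\nu).$$

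All three integrands are $\asymp1$, which gives the first claim. The second follows from Lagrangian sufficiency when $t<1$. When $t=1$ it follows from $p_Nx\perp\ker T_N$.

The formulas also give $|\partial_ts_N|\asymp\|p_Nx\|\asymp\|\partial_tc_N^tx\|$, so $c_N$ is Lipschitz in $s$. Finally, $c_N(x,s)-b_Nx$ is the projection of $p_Nx$ onto a convex set that contains zero and does not depend on $x$. This gives the remaining claims. □

If $p_Nx\ne0$ then $t$ is unique, and we call it the weight of $(x,s)$. The ratio $t/(1-t)$ is the Lagrange multiplier of the constraint.

Let $(Zc)_i=c_{i+1}$. With $c=c_N(x,s)$, define the **nominal map**

$$F_N(x,s)=(x^+,s^+),\qquad x^+=\Phi x+Bc_0,\qquad s^+=|T(Zc-b_Nx^+)|_\beta.\tag{8}$$

This is the MPC law with exact state measurements and no noise. It does not involve $\lambda$, $C$ or $M$. By Lemma 2 it is positively homogeneous and Lipschitz, and $|F_N(x,s)|\lesssim|x|$.

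### 3.2 The effect of noise and losses

With $L^*$ the optimizer at time $k$, define $\xi_k=(\hat x_k,s_k)$, where $s_k\ge0$ and

$$s_k^2=\mu_k-\tilde G(\Sigma_k,L^*)-G(\hat x_k,b_N\hat x_k).$$

Also put $m_k=1+\operatorname{tr}\Sigma_k$, $\Xi_k=C\Sigma_kC^\top+\Sigma_v$ and $\eta_k=1+|\Xi_k^{-1/2}\zeta_k|$. The conditional second moment of $\eta_k$ given $\gamma_0,\dots,\gamma_{k-1}$ is bounded by a constant.

**Lemma 3.** *We have $\tilde G(\Sigma_k,L^*)\lesssim m_k$ and*

$$\xi_{k+1}=F_N(\xi_k)+\omega_k,\qquad|\omega_k|\lesssim m_k\eta_k.\tag{9}$$

*If $\lambda<1$, then also $|\omega_k|\lesssim m_k^{1/2}\eta_k$, with a constant that may depend on $N$. Neither bound depends on $\hat x_0$ or $\epsilon$.*

*Proof:* Holding $L^*$ fixed in (4) shows that $c^*=c_N(\hat x_k,s_k)$. Holding $c^*$ fixed shows that $L^*$ minimizes $\tilde J$ subject to $\tilde G\le\tilde G(\Sigma_k,L^*)$. Expectations in this proof are taken in the prediction model.

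*Step 1: the random plan is bounded.* The innovations do not depend on the inputs. Hence $\tilde J$ and $\tilde G$ are quadratic functions of the random plan $d$, with quadratic parts $\mathbb E\|d\|^2$ and $\mathbb E|Td|_\beta^2$. Their values at $d=0$ are $\lesssim m_k$, since $\beta r(\lambda)<1$ and $\Phi$ is Schur.

Orthonormalize the components of $\zeta_{0|k},\zeta_{1|k},\dots$ in time order. A random plan is then a sum of orthonormal scalar variables multiplied by deterministic plans. For a variable from time $j$, the plan is an arbitrary one supported on $\{j,\dots,N-1\}$. Thus $T$ acts on random plans as an orthogonal sum of delayed copies of the operators $T_{N-j}$, and its pseudoinverse has norm at most $1/\sigma_N$.

The construction of $b_N$ therefore yields a minimizer of $\tilde G$ at which $\tilde J\lesssim m_k$. The optimal $d^*$ costs no more than this minimizer, so

$$\mathbb E|d^*|_\beta^2\lesssim m_k,\qquad\tilde G(\Sigma_k,L^*)\lesssim m_k.$$

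*Step 2: the first column of $L^*$ is bounded.* Let $\Lambda=\sum_i\beta^i\operatorname{tr}(L^*_{i,0}\Xi_kL^{*\top}_{i,0})$, and consider

$$\psi=\gamma_{0|k}\Sigma_v^{-1}v_{0|k}+\lambda(AM)^\top(D\Sigma_wD^\top)^{-1}Dw_{0|k}.$$

Then $\mathbb E\{\zeta_{0|k}\psi^\top\}=\lambda I$, and (3) gives $\mathbb E\{e_{1|k}\psi^\top\}=-\lambda AM+\lambda AM=0$. Later innovations depend on time zero only through $e_{1|k}$, and do so linearly, so they are uncorrelated with $\psi$.

Therefore $\lambda L^*_{i,0}=\mathbb E\{d_i^*\psi^\top\}$. The Cauchy–Schwarz inequality gives $\sum_i\beta^i|L^*_{i,0}|^2\lesssim m_k$, and hence $\Lambda\lesssim m_k^2$.

If $\lambda<1$, restrict instead to the event $\gamma_{1|k}=\dots=\gamma_{N-1|k}=0$, on which $d^*_i=L^*_{i,0}\zeta_{0|k}$. This gives $\lambda(1-\lambda)^{N-1}\Lambda\le\mathbb E|d^*|_\beta^2\lesssim m_k$.

*Step 3: the tail is bounded.* Conditionally on $\gamma_{0|k}=\gamma_k$, the error $e_{1|k}$ has covariance $\Sigma_{k+1}$. Under this conditioning, the sequence $(d^*_{i+1}-L^*_{i+1,0}\zeta_{0|k})_i$ has the second moments of the random plan generated by $L^\circ$ at time $k+1$. The conditioning event has probability at least $\min\{\lambda,1-\lambda\}$, or probability one if $\lambda=1$. Since $m_{k+1}\lesssim m_k$,

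$$\tilde G(\Sigma_{k+1},L^\circ)\lesssim m_k+\Lambda.$$

*Step 4: conclusion.* We have $\hat x_{k+1}-x^+=(BL^*_{0,0}+AM)\zeta_k$. Both this vector and $c^\circ-Zc^*$ have norm $\lesssim(m_k+\Lambda)^{1/2}\eta_k$. By (5),

$$s_{k+1}^2=|T(c^\circ-b_N\hat x_{k+1})|_\beta^2+\tilde G(\Sigma_{k+1},L^\circ)-\tilde G(\Sigma_{k+1},L^*_{\rm next}),$$

where $L^*_{\rm next}$ is the optimizer at time $k+1$. Using $|\sqrt a-\sqrt b|\le|a-b|^{1/2}$, we obtain $|\omega_k|\lesssim(m_k+\Lambda)^{1/2}\eta_k$. Step 2 now gives both bounds. □

If $r(\lambda)<1$ then $\sup_k\mathbb Em_k<\infty$, and $m_k$ is deterministic when $\lambda=1$. So in this case, for each $N$,

$$\sup_k\mathbb E\{m_k\eta_k\}<\infty,\qquad\sup_k\mathbb E|\omega_k|^2<\infty,\tag{10}$$

with bounds independent of $(\hat x_0,\epsilon)$.

## 4. Predicted sequences for long horizons

The lemmas of this section use one further condition. It excludes finitely many values of $\beta$, and by Proposition 1 it holds whenever $\rho^*<1$.

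**Assumption 2.** The function $T$ has no zero of modulus $\beta^{-1/2}$.

### 4.1 The infinite horizon limit

**Lemma 4.** *Under Assumption 2, $\inf_N\sigma_N>0$ and $T$ has closed range on $\mathcal H_\infty$, so Section 3.1 applies with $N=\infty$. Moreover $p_N\to p_\infty$, $b_N\to b_\infty$, and $F_N\to F_\infty$ uniformly on bounded sets.*

*Proof:* Identify a plan with the series $\sum_ic_iw^i$, so that $|c|_\beta$ is its $L^2$ norm on $|w|=\sqrt\beta$. The polynomial matrix $\det(I-w\Phi)T(1/w)$ can be written $[T_1\ \ 0]U^{-1}$, with $U$ unimodular and $T_1$ having $q$ columns (Kailath, 1980). By Assumption 2, $T_1$ has full column rank on the circle. The polynomial matrix $\Pi=U\operatorname{diag}(I_q,0)U^{-1}$ therefore satisfies

$$T\Pi c=Tc,\qquad|\Pi c|_\beta\lesssim|Tc|_\beta.$$

This proves that the range is closed.

Let $n\ge1$ bound the degree of $\Pi$. For $c\in\mathcal H_N$, the plan $c-\Pi c$ lies in $\ker T\cap\mathcal H_{N+n}$. Its *end block*, formed by entries $N,\dots,N+n-1$, is that of $-\Pi c$.

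The space of end blocks of elements of $\ker T\cap\mathcal H_{N+n}$ grows with $N$, because delays preserve $\ker T$. It is therefore constant for $N\ge N_1$, for some $N_1$. At $N_1$, choose a linear map sending each end block to a kernel element with that end block, and delay its values by $N-N_1$. This gives $\tilde c\in\ker T\cap\mathcal H_{N+n}$ with the same end block as $c-\Pi c$, and

$$|\tilde c|_\beta\lesssim\beta^{N/2}\,|\text{end block}|\lesssim|\Pi c|_\beta,$$

with constants independent of $N$. Then $c-\Pi c-\tilde c$ lies in $\ker T_N$, at distance $\lesssim|Tc|_\beta$ from $c$. Hence $\inf_N\sigma_N>0$.

For convergence we use the standard argument of Mosco (1969). Let $\mathcal Q_N$ be the orthogonal projection onto $T\mathcal H_N$. Then

$$Tb_Nx=-\mathcal Q_N\mathcal Ox=\mathcal Q_NTb_\infty x\to Tb_\infty x.$$

Given $c\in\mathcal H_\infty$ with truncation $\bar c\in\mathcal H_N$, set $c^{(N)}=\bar c+T_N^\dagger T(c-\bar c)$. Then $c^{(N)}\to c$ and $Tc^{(N)}=\mathcal Q_NTc$, so the slack of $c^{(N)}$ is at most that of $c$. Conversely, weak limits of plans with slack at most $s$ have slack at most $s$.

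Now $c_N(x,s)$ is the feasible plan nearest to $a_\infty x$. The two facts above show that it converges weakly to $c_\infty(x,s)$ and that its distance to $a_\infty x$ converges. So it converges in norm. Taking $s=0$ and $s$ large gives convergence of $b_N$ and $a_N$. Finally, the maps $F_N$ converge pointwise and have a common Lipschitz constant, so they converge uniformly on bounded sets. □

By (7), the tail of $c_\infty^tx$ is $c_\infty^t\Phi_tx$ when $t<1$. Hence the orbit of $F_\infty$ from $(x,s)$ with $s>0$ has state $\Phi_t^kx$ for a constant $t<1$. Put

$$\mathcal V:=\ker p_\infty.$$

For $x\in\mathcal V$, the cost and the constraint do not conflict, and $\Phi_t^kx$ does not depend on $t$.

### 4.2 Motion of the weight

For finite $N$ the weight moves. Call a regular weight *simple* if $\Phi_t$ has exactly one eigenvalue of modulus $\rho(t)$, counted with multiplicity. That eigenvalue is real. Let $\mathbf w_t$ be a corresponding unit left eigenvector.

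**Lemma 5.** *Let Assumption 2 hold. Let $\mathcal I$ be a compact set of regular weights and $\mathcal C$ a closed cone with $\mathcal C\cap\mathcal V=\{0\}$. There are matrices $\Phi_{N,t}$ and $\Omega_N(t)$ with the following properties for large $N$, uniformly in $t\in\mathcal I$.*

*(i) If $c_N(x,s)=c_N^tx$ then $x^+=\Phi_{N,t}x$, and $\Phi_{N,t}\to\Phi_t$. If also $0\ne x^+\in\mathcal C$, then the weight of $F_N(x,s)$ satisfies*

$$\tau^+=\min\Big\{1,\ \tau+\vartheta\,\frac{x^{+\top}\Omega_N(t)x^+}{|x^+|^2}\Big\}\quad\text{for some }\vartheta\asymp1.\tag{11}$$

*(ii) $|\Omega_N(t)|\lesssim\theta^N$ for each fixed $\theta>\beta\max_{\mathcal I}\rho^2$.*

*(iii) Suppose every $t\in\mathcal I$ is simple, with $\rho'(t)\ne0$ and with $\rho(t)$ larger than the spectral radius of $\Phi$. Suppose also that $\rho'(1)>0$ if $1\in\mathcal I$. Then for some $\kappa'>0$ and all $x$,*

$$\operatorname{sign}(\rho'(t))\;x^\top\Omega_N(t)x\ \ge\ (\beta\rho(t)^2)^N\big(\kappa'(\mathbf w_t^\top x)^2-o(1)|x|^2\big).\tag{12}$$

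Since $\tau$ decreases in $t$, (11) and (12) say that the weight moves so as to reduce $\rho$ whenever the dominant mode is excited.

*Proof:* Let $x^\top P_{N,t}x$ be the minimum of $(1-t)J+tG$ on $\mathcal H_N$, where $\mathcal H_0=\{0\}$, and put $X_N=P_{N,t}-P_t\succeq0$. By (7), $x^\top X_Nx$ is the minimum of

$$\sum_{i<N}\beta^i|\tilde u_i|_{R_t}^2+\beta^N|x_N|^2_{X_0},\qquad x_{i+1}=\Phi_tx_i+B\tilde u_i.$$

Solving this least squares problem gives

$$\begin{gathered}X_N=\beta^N(\Phi_t^N)^\top Y_N\Phi_t^N,\qquad Y_N=X_0(I+\Gamma_NX_0)^{-1},\\ \Gamma_N=\sum_{j<N}\beta^{j+1}\Phi_t^jBR_t^{-1}B^\top(\Phi_t^j)^\top.\end{gathered}\tag{13}$$

Since $\beta\rho^2<1$, the matrices $Y_N$ and their $t$-derivatives converge geometrically. Call the limit $Y$. It has the same kernel as $X_0$. It follows that $X_N$ and $\partial_tX_N$ are $O(\theta^N)$. The first feedback gain of the horizon $N$ problem is determined by $P_{N-1,t}$, so $\Phi_{N,t}\to\Phi_t$.

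The envelope theorem gives $G(x,c_N^tx)=x^\top\big(P_{N,t}+(1-t)\partial_tP_{N,t}\big)x$. The tail of $c_N^tx$ is $c_{N-1}^tx^+$. Therefore

$$(s^+)^2-s_N(x^+,t)^2=x^{+\top}\Omega_Nx^+,$$

where $\Omega_N:=\Delta_N+(1-t)\partial_t\Delta_N$ and $\Delta_N:=X_{N-1}-X_N$. This proves (ii). By Lemma 4, $\|p_Nx^+\|\asymp|x^+|$ on $\mathcal C$ for large $N$. Lemma 2 and the mean value theorem now give (11).

For (iii), let $z$ be the dominant eigenvalue and $\mathbf v$ its right eigenvector, scaled so that $\mathbf w^\top\mathbf v=1$. Then $z^{-N}\Phi_t^N\to\mathbf v\mathbf w^\top$ geometrically, together with its $t$-derivative. By (13), $\hat\Delta_N:=(\beta\rho^2)^{-N}\Delta_N$ converges in the same sense to $\varkappa\,\mathbf w\mathbf w^\top$, where

$$\varkappa=\big((\beta\rho^2)^{-1}-1\big)\,\mathbf v^\top Y\mathbf v.$$

If $\varkappa=0$ then $X_0\mathbf v=0$, so the zero plan is optimal from $\mathbf v$ and $\Phi\mathbf v=z\mathbf v$. This is excluded by hypothesis, so $\varkappa>0$. Now

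$$\Omega_N=(\beta\rho^2)^N\big[h_N\hat\Delta_N+(1-t)\partial_t\hat\Delta_N\big],\qquad h_N=1+2N(1-t)\rho'/\rho.$$

The hypotheses give $\operatorname{sign}(\rho')h_N\gtrsim1+N(1-t)$ for large $N$. Also $|x^\top\partial_t(\varkappa\mathbf w\mathbf w^\top)x|\lesssim|\mathbf w^\top x||x|$. By Young's inequality, the contribution of this last term is absorbed by the term in $N(1-t)(\mathbf w^\top x)^2$, up to an error $O(|x|^2/N)$. The remaining errors are geometrically small, and (12) follows. □

The next lemma shows that noise hardly moves the weight while the state is growing. Write $t_k$ and $\tau_k$ for the weight of $\xi_k$, and $\tau_k^+$ for that of $F_N(\xi_k)$.

**Lemma 6.** *Let Assumption 2 hold and $r(\lambda)<1$. Let $t^*$ be regular with $\rho(t^*)>1$. Suppose that the spectral subspace $\mathcal E$ of $\Phi_{t^*}$ for the eigenvalues of modulus $\rho(t^*)$ satisfies $\mathcal E\cap\mathcal V=\{0\}$. Then there are $\varrho>1$, an arbitrarily narrow closed cone $\mathcal C$ around $\mathcal E$, and an arbitrarily small compact neighbourhood $\mathcal I$ of $t^*$ in $[0,1]$, such that the following hold for large $N$.*

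*(i) Nominal orbits starting in $\mathcal C$ stay in $\mathcal C$ and satisfy $|x_k|\gtrsim\varrho^k|x_0|$ as long as their weights stay in $\mathcal I$.*

*(ii) Let $\bar t\in\mathcal I\cap(0,1)$, $\iota>0$ and $\pi<1$. There are $\hat x_0$, $\epsilon$ and an event of probability at least $\pi$, all independent of $N$, such that (4) is feasible and $|\tau_0-(1-\bar t)^2|\le\iota$. On this event, whenever $t_0,\dots,t_{k-1}\in\mathcal I$,*

$$\hat x_k\in\mathcal C,\qquad|x_k|\ge\varrho^k,\qquad\sum_{i<k}|\tau_{i+1}-\tau_i^+|\le\iota,$$

*and each $\tau_i^+$ with $i<k$ obeys (11) with $x^+\in\mathcal C$.*

*Proof:* Split $x=x^u+x^s$ along $\mathcal E$ and its invariant complement. Choose norms on these spaces in which $\Phi_{t^*}$ expands $x^u$ by at least $\varrho_1$ and $x^s$ by at most $\varrho_2$, with $\varrho_1>\max\{1,\varrho_2\}$. Let $\mathcal C$ be given by a bound on $|x^s|/|x^u|$, small enough that $\mathcal C\cap\mathcal V=\{0\}$. There are then $\delta_0>0$ and $\varrho>1$ such that

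$$x\in\mathcal C,\ \ |\tilde x-\Phi_{t^*}x|\le\delta_0|x|\quad\Longrightarrow\quad\tilde x\in\mathcal C,\ \ |\tilde x^u|\ge\varrho|x^u|.$$

Choose $\mathcal I$ so that $|\Phi_{N,t}-\Phi_{t^*}|\le\delta_0/2$ on $\mathcal I$ for large $N$. This proves (i).

The variable $\sum_k\varrho^{-k}(m_k\eta_k+|e_k|)$ has finite mean, and it does not depend on $N$, $\hat x_0$ or $\epsilon$. Take the event on which it is at most a sufficiently large constant. Let $\hat x_0=\ell\mathbf v$, with $0\ne\mathbf v\in\mathcal E$ and $\ell$ large, and let $\epsilon=G(\hat x_0,c_\infty^{\bar t}\hat x_0)$.

We have $s_\infty(\mathbf v,\bar t)>0$. By Lemma 4 and (13), problem (4) is feasible for large $\ell$ and $N$, and

$$s_0^2/\ell^2=s_N(\mathbf v,\bar t)^2+o(1)+O(\ell^{-2}).$$

Lemma 2 then gives the bound on $\tau_0$.

By (9) and induction, while the weights remain in $\mathcal I$ we have $\hat x_k\in\mathcal C$, $|\hat x_k|\gtrsim\ell\varrho^k$ and $\sum_i|\omega_i|/|\hat x_i|\lesssim1/\ell$. The perturbation $\omega_i$ changes $s^2$, and the function $s_N(x,\cdot)^2$, by $O(|\hat x_i||\omega_i|)$. Lemma 2 therefore gives $|\tau_{i+1}-\tau_i^+|\lesssim|\omega_i|/|\hat x_i|$. Since $|x_k|\ge|\hat x_k|-|e_k|$, all claims hold for large $\ell$. □

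## 5. Closed loop properties

### 5.1 Separation of losses and discounting

**Theorem 7.** *For any $N\ge1$, the closed loop is mean square stable if and only if $r(\lambda)<1$ and every orbit of $F_N$ tends to zero. More precisely, consider the nominal bound*

$$|x_k|\le\kappa\alpha^k|x_0|\quad\text{for every orbit }(x_k,s_k)\text{ of }F_N.\tag{14}$$

*Then (6) implies (14). If $r(\lambda)<1$, then (14) implies (6) with the same overshoot and any rate in $(\alpha,1)$.*

Thus, for given gains $K$ and $M$, the set of stable pairs $(\lambda,\beta)$ is a Cartesian product. The proof uses a scaling argument of the kind familiar from fluid limits of queueing networks (Dai, 1995).

*Proof:* Suppose all orbits tend to zero. Each unit vector $\xi$ has a relative neighbourhood on which some iterate of $F_N$ halves the norm. A finite cover and homogeneity give exponential decay. Since $|F_N(x,s)|\lesssim|x|$, (14) holds for some $\kappa$ and $\alpha<1$.

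Assume (14) and $r(\lambda)<1$. Fix $\alpha_1\in(\alpha,1)$ and define

$$V(\xi)=\sup_{k\ge0}\alpha_1^{-k}|x_k|$$

along the nominal orbit from $\xi=(x,s)$. Then $|x|\le V(\xi)\le\kappa|x|$ and $V(F_N(\xi))\le\alpha_1V(\xi)$. The supremum can be restricted to $k\le k_0$, where $\kappa(\alpha/\alpha_1)^{k_0}\le1$, so $V$ is globally Lipschitz. By (9),

$$V(\xi_{k+1})\le\alpha_1V(\xi_k)+\operatorname{Lip}(V)\,|\omega_k|.\tag{15}$$

Minkowski's inequality and (10) give (6) for $\hat x_k$. The bound for $x_k$ follows because $\mathbb E|e_k|^2$ is bounded.

Conversely, assume (6). Then $\mathbb E\Sigma_k$ is bounded, and it dominates $\sum_{i<k}\mathcal L^i(D\Sigma_wD^\top)$. Hence $\mathcal L^i(I)\to0$ and $r(\lambda)<1$.

Given $(x,s)$ and $\ell>0$, take

$$\hat x_0=\ell x,\qquad\epsilon=\ell^2G(x,b_Nx)+\ell^2s^2+\tilde G(\Sigma_0,0).$$

These data are feasible, and Lemma 3 bounds $|s_0-\ell s|$ independently of $\ell$. By (9) and homogeneity, $\mathbb E|\xi_k-\ell F_N^k(x,s)|$ is bounded in $\ell$ for each fixed $k$. Dividing (6) by $\ell$ and letting $\ell\to\infty$ gives (14). □

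### 5.2 Bounds that are uniform in the horizon

**Theorem 8.** *Let $r(\lambda)<1$.*

*(i) Suppose $\rho^*<\alpha<1$. There are $\kappa$ and $N_0$, independent of $\lambda$, $M$ and the noise, such that the loop is mean square stable with overshoot $\kappa$ and rate $\alpha$ for all $N\ge N_0$. For fixed feasible initial data, $\mathbb E|x_k|$ is bounded uniformly in $k$ and $N\ge N_0$.*

*(ii) If one pair $(\kappa,\alpha)$ is valid for infinitely many $N$, then $\rho^*\le\alpha$.*

*(iii) Suppose $\rho^*>1$, Assumption 2 holds, and $\rho(\cdot)$ is not constant. There are $\varrho,h>1$ such that $\kappa_N\gtrsim\varrho^{h^N}$ for large $N$. For each $\pi<1$, there are also fixed data $(\hat x_0,\epsilon)$ such that, for all large $N$, (4) is feasible and*

$$\mathbb P\big\{|x_k|\ge\varrho^k\ \text{ for all }k\le h^N\big\}\ge\pi.$$

*If $\inf_t\rho(t)\le1$, then $h$ can be any number in $(1,1/\beta)$.*

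Parts (i) and (ii) show that a horizon-independent transient bound exists exactly when the test of Proposition 1 holds. In particular, one exists for all $\beta$ near one if and only if $T$ has no zero on the unit circle. The offset $\delta$ in (6) may depend on $N$.

*Proof:* (i) Assumption 2 holds by Proposition 1. Choose $\rho^*<\alpha_0<\alpha_1<\alpha$. The matrices $\Phi_t$ form a bounded set by Lemmas 2 and 4. Cauchy's integral formula therefore gives $|\Phi_t^k|\lesssim\alpha_0^k$ uniformly in $t$. Hence $|F_\infty^k(\xi)|\lesssim\alpha_0^k|\xi|$, first for $s>0$ and then for $s=0$ by continuity.

Choose $n$ with $|F_\infty^n(\xi)|\le\frac12\alpha_1^n|\xi|$. By Lemma 4 and homogeneity, $|F_N^n(\xi)|\le\alpha_1^n|\xi|$ for large $N$. So (14) holds with rate $\alpha_1$ and an overshoot independent of $N$, and Theorem 7 applies. The Lipschitz constant in (15) is also independent of $N$. Taking expectations in (15) and using (9) proves the last claim.

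(ii) Fix $t<1$ and $x$, and start a nominal orbit with the plan $c_N^tx$. Let $g_k$ be the sum on the right of (7), evaluated for the plan used at step $k$. Since $\bigcup_N\mathcal H_N$ is dense, $g_0\to0$ as $N\to\infty$.

Replacing the tail plan by the next optimizer increases neither $J$ nor $G$, so $\beta g_{k+1}\le g_k$. For each fixed $k$ we therefore have $g_k\to0$, and hence $x_k\to\Phi_t^kx$. By (14), $|\Phi_t^k|\le\kappa\alpha^k$ for all $k$, so $\rho(t)\le\alpha$.

(iii) Choose $t^*\in(0,1)$ with $\rho(t^*)>\max\{1,\inf\rho\}$. For $x\in\mathcal V$, the sequence $\Phi_t^kx$ does not depend on $t$, so its growth rate is at most $\inf\rho$. Nonzero vectors of $\mathcal E$ grow at rate $\rho(t^*)$. Thus Lemma 6 applies.

Fix $1<h<1/(\beta\rho(t^*)^2)$. Take $\mathcal I$ small enough that Lemma 5(ii) holds with some $\theta<1/h$. The nominal changes of $\tau$ over $h^N$ steps then total $O((h\theta)^N)=o(1)$. With $\bar t=t^*$ and $\iota$ small, the weight stays in $\mathcal I$ throughout this time. Lemma 6(ii) gives the probability bound. Lemma 6(i) and Theorem 7 give the bound on $\kappa_N$.

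If $\inf\rho\le1$, then $\rho(t^*)$ can be chosen arbitrarily close to one. □

### 5.3 Stability for each long horizon

Theorem 8(iii) does not say whether the state returns. That depends on where the weight comes to rest. Call a simple weight a **rest point** if one of the following holds:

- $\rho'(t)=0$;
- $t=0$ and $\rho'(0)>0$;
- $t=1$ and $\rho'(1)<0$.

**Theorem 9.** *Let $r(\lambda)<1$, and let $T$ have full column rank on $|z|=\beta^{-1/2}$.*

*(i) Suppose a simple weight $t^*$ with $\rho(t^*)>1$ is a strict local minimum of $\rho$ on $[0,1]$. There is $\varrho>1$ such that, for each $\pi<1$, some fixed data $(\hat x_0,\epsilon)$ are feasible and give*

$$\mathbb P\{|x_k|\ge\varrho^k\text{ for all }k\}\ge\pi\quad\text{for all large }N.$$

*(ii) If a simple weight $t^*\in(0,1)$ with $\rho(t^*)>1$ is a strict local maximum of $\rho$, then for all large $N$ the loop is not mean square stable.*

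*(iii) Suppose that $\mathcal V=\ker A$, and that each $\Phi_t$ has at most one eigenvalue of modulus at least one, counted with multiplicity. If no rest point has $\rho(t)\ge1$, then the loop is mean square stable for all large $N$. If in addition $\rho^*>1$, then*

$$\lim_{N\to\infty}\frac{\log\log\kappa_N}{N}=\log\frac1\beta.$$

The inclusion $\ker A\subseteq\mathcal V$ always holds. Equality says that the cost and the constraint conflict at every state that affects the future.

*Proof:* All weights are regular, and Assumption 2 holds. In (i) and (ii), $\rho$ is analytic and nonconstant near $t^*$, so $\rho'\ne0$ on a punctured neighbourhood. The dominant eigenvector is not in $\mathcal V$, since otherwise its eigenvalue would not vary with $t$. We may therefore apply Lemma 6, with $\mathcal C$ and $\mathcal I$ so small that $|\mathbf w_t^\top x|\gtrsim|x|$ on $\mathcal C$ for $t\in\mathcal I$.

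(i) On each side of $t^*$ that lies in $[0,1]$, fix a closed interval of positive length in the interior of $\mathcal I\setminus\{t^*\}$. Call these intervals barriers. By (11) and (12), for large $N$ every nominal step from a barrier points towards $t^*$. All nominal steps from $\mathcal I$ have size $o(1)$.

Choose $\bar t$ between the barriers, close to $t^*$. Choose $\iota$ small compared with the barrier lengths and with the distance from $\bar t$ to the barriers, measured in $\tau$. After entering a barrier, the weight can move outwards by at most $\iota+o(1)$ in total, so it never crosses. Lemma 6(ii) therefore applies for all $k$.

(ii) We use the topological argument of Ważewski (1947). Fix $t_-<t^*<t_+$ in the interior of $\mathcal I$. For $t_0\in[t_-,t_+]$, start a nominal orbit from the dominant eigenvector of $\Phi_{t^*}$ with weight $t_0$. For large $N$, a step from $t_-$ moves strictly left and a step from $t_+$ moves strictly right.

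Consider the set of $t_0$ whose orbit first leaves $[t_-,t_+]$ on the left, and the corresponding set for the right. They are disjoint and nonempty. They are also relatively open, because the weights depend continuously on $t_0$, and an orbit that leaves on one side has not touched the other endpoint. So they do not cover the interval. Some orbit never leaves, and it diverges by Lemma 6(i). Theorem 7 completes the argument.

(iii) If $\rho^*<1$, use Theorem 8(i). Otherwise choose $\varepsilon>0$ so small that, on $\mathcal U=\{t:\rho(t)\ge1-2\varepsilon\}$:

- all weights are simple and none is a rest point;
- $1-2\varepsilon$ exceeds the spectral radius of $\Phi$ and the moduli of the nondominant eigenvalues of $\Phi_t$.

Then $\mathcal U$ consists of at most two disjoint intervals. One may contain $0$, and $\rho'<0$ on it. The other may contain $1$, and $\rho'>0$ on it. Neither is all of $[0,1]$. Lemma 5(iii) applies on $\mathcal U$.

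Adding an element of $\ker A$ to $x$ changes neither $F_N(x,s)$ nor the weight. The matrices $\Phi_t$, $\Phi_{N,t}$, $\mathbf w_t^\top$ and, for $N\ge2$, $\Omega_N$ vanish on $\ker A$. We may therefore project each state of a nominal orbit onto $\mathcal C=(\ker A)^\perp$, and (11) then holds at every step. If a projected state is zero, the orbit is zero afterwards.

Choose an integer $n$, and then $\delta_1>0$, such that $|\Phi_t^nx|\le|x|/2$ in both of the following cases:

- $\rho(t)\le1-\varepsilon/2$;
- $t\in\mathcal U$ and $|\mathbf w_t^\top x|\le\delta_1|x|$.

Call a step *bad* if neither case applies at its start. By Lemma 5(ii), all changes of weight are exponentially small in $N$. So for large $N$, any $n$ steps beginning with one that is not bad multiply $|x|$ by at most $3/4$.

To count bad steps, define $\varphi(\tau)=0$ where $\rho\le1-\varepsilon$. Elsewhere, let $\varphi(\tau)$ be the integral of $(\beta\rho^2)^{-N}$, in the coordinate $\tau$, over the segment joining $\tau$ to that set. Then

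$$0\le\varphi\le\big(\beta(1-\varepsilon)^2\big)^{-N}.$$

A step from outside $\mathcal U$ leaves $\varphi$ equal to zero. During a step from $\mathcal U$, the integrand varies by a factor $1+o(1)$. By (11) and (12), any step therefore raises $\varphi$ by at most $o(1)$.

At a bad step we have $|\mathbf w_t^\top x^+|\gtrsim|x^+|$, so $\varphi$ falls by at least a positive constant independent of $N$. The minimum in (11) does not interfere, since it only shortens steps towards $t=0$, and near $t=0$ such steps raise $\rho$ on $\mathcal U$.

The number $n_k$ of bad steps among the first $k$ thus satisfies

$$n_k\lesssim\big(\beta(1-\varepsilon)^2\big)^{-N}+o(1)\,k.$$

Divide time into single bad steps and blocks of $n$ steps that begin with a step that is not bad. For a constant $\kappa''>1$ independent of $N$,

$$|x_k|\le(\kappa'')^{n_k+n}\,(3/4)^{(k-n_k)/n-1}\,|x_0|.$$

For large $N$ this gives (14), with $\log\kappa\lesssim(\beta(1-\varepsilon)^2)^{-N}$. Theorem 7 gives stability. Since $\varepsilon$ can be arbitrarily small,

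$$\limsup_{N\to\infty}N^{-1}\log\log\kappa_N\le\log(1/\beta).$$

If $\rho^*>1$, the matching lower bound follows from Theorem 8(iii), because $\inf\rho<1$. □

**Corollary 10.** *Assume the opening hypotheses of Theorem 9 and the first sentence of part (iii). Suppose every rest point with $\rho(t)\ge1$ has $\rho(t)>1$ and is nondegenerate, meaning $\rho''(t)\ne0$ in the interior and $\rho'(t)\ne0$ at an endpoint. If there is no such rest point, the loop is mean square stable for all large $N$. Otherwise it is not mean square stable for any large $N$.*

*Proof:* A nondegenerate rest point is a strict local minimum or an interior strict local maximum, so Theorem 9 covers every case. □

## 6. Examples

*Example A: a stable plant.* Fix any $\beta\in(0,1)$, $z_0\in(1,\beta^{-1/2})$ and $\nu\ge0$. Let

$$A=\begin{bmatrix}0&0&0\\-z_0&0&0\\-1&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\1&0\\0&1\end{bmatrix},\qquad H=\begin{bmatrix}0&1&0\\0&\nu&1\end{bmatrix},$$

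with $C=D=\Sigma_w=I$, $Q=0$ and $R=I$. Since $A^2=0$, the plant is stable and the LQ-optimal gain is $K=0$. Take any $\lambda$ and any $M$ with $r(\lambda)<1$, for instance $M=0$. We have $\det T(z)=z^{-2}(1-z_0/z)$, so the opening hypotheses of Theorem 9 hold.

Only the first state affects the future, so $\Phi_t$ has at most one nonzero eigenvalue and $\mathcal V=\ker A$. Put $a=(1-t)/t$ and $b=a\beta/(a+\beta)$. Eliminating the second input leaves a scalar problem with state $x$, successor $x^+$ and stage cost

$$a(x^+)^2+\beta(x^+-z_0x)^2+b\big(\nu x^+-(\nu z_0+1)x\big)^2.$$

Its Euler equation shows that $\rho(t)$ is the root in $(0,\beta^{-1/2})$ of

$$\rho+\frac1{\beta\rho}=f(a):=\frac{a/\beta+1+\beta z_0^2+b\big(\nu^2/\beta+(\nu z_0+1)^2\big)}{\beta z_0+b\nu(\nu z_0+1)}.$$

Thus $\rho(0)=0$ and $\rho(1)=z_0$ for every $\nu$, and $\rho'(t)$ has the sign of $f'(a)$. Direct calculation gives

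$$f'(0)=\frac{z_0(1+\beta)-\nu(1-\beta z_0^2)}{(\beta z_0)^2}.$$

If $\nu=0$, then $f'>0$ everywhere. By Theorem 9(iii), all long horizons are stabilizing, although $F_\infty$ has divergent orbits. The overshoot is $\exp(\beta^{-N(1+o(1))})$.

If $\nu>z_0(1+\beta)/(1-\beta z_0^2)$, then $t=1$ is a strict local minimum of $\rho$. By Theorem 9(i), suitable fixed initial data make the state diverge exponentially, with probability as close to one as desired, for all long horizons. The two cases have the same plant, the same cost and the same zeros.

*Example B: the double inverted pendulum.* Take the matrices printed in Yan et al. (2020a), where $\beta=0.95$. The matrix $HB$ is invertible, and $\ker H$ consists of the states with $x_3=x_1$ and $x_4=x_2$. The input that keeps the state in $\ker H$ is

$$u=-\begin{bmatrix}4.24&0.2\\4.62&0.1\end{bmatrix}\begin{bmatrix}x_1\\x_2\end{bmatrix}.$$

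The resulting zero dynamics have the matrix

$$\begin{bmatrix}1.000038&0.00999\\0.0499&1\end{bmatrix},$$

with eigenvalues approximately $1.0223$ and $0.9777$. The first lies in $\mathcal A$, so $\rho^*>1.022$ by Proposition 1. By Theorem 8(ii), this design has no transient bound that is uniform in the horizon. Such a bound would require $\beta>0.978$.

Since $HB$ is nearly singular, these figures are sensitive to the rounding of the printed data. They make no claim about the particular simulation with $N=5$ reported in that paper.

## 7. Conclusion

For the discounted MPC law studied here, stability over all feasible initial data is governed by two independent conditions. The arrival probability enters only through the observer. The discount factor enters only through a deterministic map, whose behaviour for long horizons is described by a root locus. The threshold update makes the Lagrange multiplier drift along this locus. The drift can restore stability after a doubly exponential transient, or it can hold the loop at an unstable point.

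Three questions are left open. For an individual long horizon, plants with complex or multiple unstable poles are not fully classified, although Theorems 7 and 8 apply to them. For one prescribed pair $(\hat x_0,\epsilon)$, the stability conditions are sufficient but need not be necessary. The analysis also treats only one constraint and a fixed observer gain.

## References

Chatterjee, D. and Lygeros, J. (2015). On stability and performance of stochastic predictive control techniques. *IEEE Trans. Automatic Control*, 60(2), 509–514.

Dai, J.G. (1995). On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Annals of Applied Probability*, 5(1), 49–77.

de Brusse, J., Daafouz, J., Granzotto, M., Postoyan, R., and Nešić, D. (2025). Discounted LQR: stabilizing (near-)optimal state-feedback laws. arXiv:2508.19599.

Ionescu, V., Oară, C., and Weiss, M. (1999). *Generalized Riccati Theory and Robust Control: A Popov Function Approach*. Wiley.

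Kailath, T. (1980). *Linear Systems*. Prentice-Hall.

Kwakernaak, H. and Sivan, R. (1972). *Linear Optimal Control Systems*. Wiley.

Löfberg, J. (2026). The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930.

Mishra, P.K., Chatterjee, D., and Quevedo, D.E. (2020). Stochastic predictive control under intermittent observations and unreliable actions. *Automatica*. arXiv:1911.03617.

Mosco, U. (1969). Convergence of convex sets and of solutions of variational inequalities. *Advances in Mathematics*, 3, 510–585.

Postoyan, R., Buşoniu, L., Nešić, D., and Daafouz, J. (2017). Stability analysis of discrete-time infinite-horizon optimal control with discounted cost. *IEEE Trans. Automatic Control*, 62(6), 2736–2749.

Schenato, L., Sinopoli, B., Franceschetti, M., Poolla, K., and Sastry, S.S. (2007). Foundations of control and estimation over lossy networks. *Proceedings of the IEEE*, 95(1), 163–187.

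Sinopoli, B., Schenato, L., Franceschetti, M., Poolla, K., Jordan, M.I., and Sastry, S.S. (2004). Kalman filtering with intermittent observations. *IEEE Trans. Automatic Control*, 49(9), 1453–1464.

Trodden, P. and Li, X. (2026). When expectation fails: stochastic MPC of linear systems with random input losses. arXiv:2606.13421.

Ważewski, T. (1947). Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Annales de la Société Polonaise de Mathématique*, 20, 279–313.

Yan, S., Goulart, P., and Cannon, M. (2018). Stochastic model predictive control with discounted probabilistic constraints. arXiv:1807.07465.

Yan, S., Cannon, M., and Goulart, P. (2020a). Output feedback stochastic MPC with packet losses. *IFAC World Congress*. arXiv:2004.02591.

Yan, S., Goulart, P.J., and Cannon, M. (2020b). Stochastic MPC with dynamic feedback gain selection and discounted probabilistic constraints. arXiv:2007.07134.

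Yan, S., Cannon, M., and Goulart, P.J. (2022). Stochastic output feedback MPC with intermittent observations. *Automatica*. arXiv:2009.11071.
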